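# On the Communication Complexity of Federated Evidence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a server and $N$ clients must exchange to estimate the evidence (normalizing constant) of a $d$-dimensional log-concave posterior whose factors are held by the clients. We give a protocol with relative error $\epsilon$ that uses $\tilde O(d^2/\epsilon^2+d^{7/2})$ bits per client and requires neither smoothness nor strong convexity. The accuracy-dependent term is a factor $d$ smaller than the one obtained by simulating known integration algorithms. Each client averages its potential over local noise, and the protocol anneals over the size of that noise. We also show that the first term is optimal for arbitrary interactive protocols. Two clients need $\tilde\Omega(d^2/\epsilon^2)$ bits at condition number two, and $N$ clients need $\tilde\Omega(Nd^2/\epsilon^2)$ bits in total to estimate the volume of an intersection of convex bodies. Up to logarithms, this determines the cost per client for well-conditioned posteriors, and for general log-concave posteriors when $\epsilon\le d^{-3/4}$.

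## 1 Introduction

In Bayesian federated learning, the data stay with the clients and the posterior is a product of local factors. Client $c$ holds a potential $f_c$, which consists of its negative log-likelihood and a share of the prior. The posterior is proportional to $e^{-F}$ with $F=\sum_c f_c$. Communication is usually the scarce resource, and much recent work studies the communication needed to sample from this distribution (Plassier et al., 2023; Liang et al., 2026).

Comparing models requires a different quantity, the *evidence* $Z=\int e^{-F}$. It underlies Bayes factors, model averaging and empirical Bayes. Distributed estimators of $Z$ have been proposed (Buchholz et al., 2023), but the communication that the task requires has remained unknown.

One can always simulate a centralized algorithm, since evaluating $F$ at a commonly known point costs one scalar per client. For general log-concave densities, the best bound that we know is $\tilde O(d^3/\epsilon^2+d^{7/2})$ evaluations (Jia et al., 2024; Kook & Vempala, 2025). However, a client knows its entire potential and may send any function of it. Query upper bounds may therefore be wasteful, and query lower bounds do not apply. This leads to our question:

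> *How many bits must be communicated to compute the evidence of a distributed posterior?*

We show that the answer is $d^2/\epsilon^2$ per client, up to logarithms and a preprocessing cost. Our contributions are the following.

- We give a protocol with $\tilde O(d^2/\epsilon^2+d^{7/2})$ bits per client for general log-concave posteriors. Lipschitz constants and scales enter only through logarithms.
- We prove a lower bound of $\tilde\Omega(d^2/\epsilon^2)$ for two clients with smooth potentials and condition number at most two. For bounded condition number, a simple protocol attains it with no additive term.
- We prove a lower bound of $\tilde\Omega(Nd^2/\epsilon^2)$ on the total communication of $N$ clients. Hence the total cost for general log-concave posteriors is $\tilde\Theta(Nd^2/\epsilon^2)$ when $\epsilon\le d^{-3/4}$.

We do not claim that the additive term is optimal. A gap remains when the posterior is badly conditioned and $\epsilon>d^{-3/4}$.

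## 2 Related work

**Log-concave integration.** Annealing with a product of ratio estimators goes back to Dyer et al. (1991). We use the temperature schedule and iterated rounding of Lovász & Vempala (2006). Balancing the length of a cooling schedule against the cost of a sample is the idea behind the cubic algorithm of Cousins & Vempala (2018), and behind multilevel Monte Carlo (Giles, 2008). For smooth, strongly log-concave targets with fixed condition number, Ge et al. (2020) use $\tilde O(d^{4/3}/\epsilon^2)$ gradient queries and prove a query lower bound of $d^{1-o(1)}/\epsilon^{2-o(1)}$. Our hard instances share their product of low-dimensional blocks. Kook & Vempala (2026) recently improved the cost of sampling from a cold start.

**Distributed Bayesian computation.** Federated samplers have been built from Langevin, piecewise deterministic and Hamiltonian dynamics (Plassier et al., 2023; Bierkens & Duncan, 2022; Liang et al., 2026). Buchholz et al. (2023) combine local evidences with subposterior samples. Wakayama & Banerjee (2026) aggregate approximations of local integrated likelihoods in hierarchical models. Local randomized smoothing was used for distributed nonsmooth optimization by Scaman et al. (2018), following Duchi et al. (2012).

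**Communication lower bounds.** Ghadiri et al. (2024) study the bit complexity of distributed convex optimization. We know of no earlier communication lower bound for the evidence. We reduce from gap-Hamming distance (Chakrabarti & Regev, 2012) and from counting distinct elements (Woodruff & Zhang, 2014). The second reduction uses random half-spaces in the style of Nazarov (2003).

## 3 Preliminaries

### 3.1 The communication model

Each client has a two-way channel to the server. The parties share public randomness. Local computation and the number of rounds are unrestricted. A protocol has *accuracy* $\epsilon$ if the server outputs $\hat Z$ with $|\log\hat Z-\log Z|\le\epsilon$ with probability at least $3/4$. Its *cost per client* is the largest number of bits sent on any one channel, and its *total cost* counts all channels.

Throughout, $d\ge2$, $\epsilon\le1/2$, and $\ell=\log(2NdB/\epsilon)$, where $B$ is the range parameter of Section 5.1. The notation $\tilde O$ hides powers of $\ell$, and $c,C$ denote absolute constants. A quantity is *polynomial* if it is at most $e^{O(\ell)}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-C\ell}$, where $C$ can be made as large as needed.

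### 3.2 Annealing and mixing

For a potential $U$, let $Z(U)=\int e^{-U}$ and $\pi_U=e^{-U}/Z(U)$. Annealing estimates $Z(U)/Z(U')$ by averaging $e^{U'-U}$ under $\pi_{U'}$. The variance is governed by $Q(\nu\|\nu')=\int(d\nu/d\nu')^2d\nu'$, which satisfies
$$Q(\pi_U\|\pi_{U'})=\frac{Z(2U-U')\,Z(U')}{Z(U)^2}.\tag{1}$$

Fix $\delta=e^{-C_0\ell^2}$ for a large constant $C_0$. A Markov kernel preserving $\nu$ is a *mixing kernel* if a stationary transition $(X,X')$ satisfies $|\mathrm{Cov}(g(X),h(X'))|\le\delta$ whenever $|g|,|h|\le1$.

## 4 Evidence estimation via locally smoothed potentials

**Problem formulation.** Let $\xi$ be a standard Gaussian vector, let $E$ be an independent exponential variable of mean one, and put $\zeta=\sqrt E\,\xi$. A *query* at a point $x$ and a matrix $A$ asks for
$$\mathbb E\,F(x+A\zeta)=\sum_{c=1}^N\mathbb E\,f_c(x+A\zeta).$$
Each client computes its own term and sends it after rounding. The server returns the sum. All parties run the same algorithm with the same public coins, so they already know $x$ and $A$. A query therefore costs $\tilde O(1)$ bits per client.

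For a convex function $H$, write $H_\sigma(x)=\mathbb E H(x+\sigma\zeta)$. We say that $H$ is *in position* if
$$\mathbb E H(\zeta)\le\min H+6d.$$
A *wall* is a public function $\phi_u(x)=\omega\cosh(\langle u,x\rangle/K')$, where $u$ is a unit vector, $\omega>0$ is small and $K'\ge1$.

**Algorithm 1 (Federated annealing over smoothing scales).**

1. *Position.* Add a negligible public penalty to $F$ to obtain $\bar F$. Find $\mu,A$ such that $H(x)=\bar F(\mu+Ax)$ is in position (Lemma 5.6).
2. *Confinement.* Find a sum of walls $\Phi$ that controls the second moments along the path below (Lemma 5.7).
3. *Annealing.* Let $\sigma_*=1/(4d)$ and define
$$U_0=\beta_1\Phi,\qquad U_i=\beta_i(H_{\sigma_i}+\Phi)\ \ (1\le i<M),\qquad U_M(x)=(H+\Phi)\Big(\frac{x}{1-\sigma_*}\Big).\tag{2}$$
In the first phase, $\sigma_i=1/4$ and $\beta_i$ grows from an inverse polynomial $\beta_1$ to $1$ by factors $1+1/(2\sqrt d)$. In the second phase, $\beta_i=1$ and $\sigma_i$ falls to $\sigma_*$ by factors $1-c/(\ell\sqrt{\sigma_id})$. The last step of each phase is shortened. Estimate each ratio $Z(U_{i+1})/Z(U_i)$ with random-walk Metropolis samples from $\pi_{U_i}$.
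4. *Output.* Multiply the estimated ratios by $Z(U_0)\,|\det A|\,(1-\sigma_*)^{-d}$.

The potential $U_0$ is public, so sampling from it and integrating it require no communication.

## 5 Communication analysis

### 5.1 Assumptions

The parameters in the following assumptions are known to all parties.

**Assumption 5.1 (Log-concavity).** For some $B\ge2$, each $f_c$ is convex and $B$-Lipschitz with $|f_c(0)|\le B$, and $F(x)\ge|x|/B-B$ for all $x$.

Only $\log B$ enters our bounds. Section A.3 shows that the assumption also covers potentials of quadratic growth and volumes of intersections. The next assumption is an alternative, used in Theorems 5.9 and 6.1.

**Assumption 5.2 (Condition number).** Each $f_c$ is convex and $C^2$, and $mI\preceq\nabla^2F\preceq LI$. The numbers $L$, $1/m$, $|f_c(0)|$ and $|\nabla f_c(0)|$ are at most $B$. We write $\kappa=L/m$.

### 5.2 Proof sketch

The analysis balances the number of samples at each smoothing scale against the cost of one sample. Below, $\Phi$ is zero or a finite sum of walls.

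#### 5.2.1 Bounding the smoothing loss

Convexity makes the loss in $\log Z$ at most linear in $\sigma$. The exponential variance in $\zeta$ then lets the same loss control the curvature of the smoothed potential.

**Lemma 5.3 (Smoothing loss).** *Let $H$ be convex, Lipschitz and in position. Let $0<r\le\sigma\le1/2$ and $U=H_\sigma+\Phi$. Then*
$$H+\Phi\le U,\qquad U((1-\sigma)x)\le(H+\Phi)(x)+6\sigma d,\qquad e^{-8\sigma d}\le\frac{Z(U)}{Z(H+\Phi)}\le1,\tag{3}$$
$$\mathbb E\,U(x+r\xi)-U(x)\le2(r/\sigma)^2\,(U-H)(x).\tag{4}$$

#### 5.2.2 Mixing at one scale

**Lemma 5.4 (Mixing).** *Let $U$ be finite and convex with $\mathrm{Cov}(\pi_U)\preceq VI$. Suppose that $V/r^2\ge1$ is polynomial and that*
$$\pi_U\{x:\mathbb E\,U(x+r\xi)-U(x)>1\}\le\delta^2.$$
*Then $\tilde O(V/r^2)$ steps of a lazy Metropolis random walk form a mixing kernel for $\pi_U$.*

By (3), $U-H$ is typically $\tilde O(\sigma d)$ when $\sigma\ge\sigma_*$. By (4), we can then take $r^{-2}=\tilde O(d/\sigma)$. One sample costs $\tilde O(d/\sigma)$ queries, provided that $V=\tilde O(1)$.

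#### 5.2.3 Moving between scales

**Lemma 5.5 (Overlap).** *Let $H$ be convex and in position, with a polynomial Lipschitz constant. If $\sigma_*\le\sigma\le1/4$ and $|\sigma'/\sigma-1|\le c/(\ell\sqrt{\sigma d})$, then $Q(\pi_{H_\sigma+\Phi}\|\pi_{H_{\sigma'}+\Phi})\le e^2$.*

Halving $\sigma$ thus takes $\tilde O(\sqrt{\sigma d})$ steps and $\tilde O(\sigma d/\epsilon^2)$ samples. Since $(\sigma d/\epsilon^2)(d/\sigma)=d^2/\epsilon^2$, every scale has the same cost.

#### 5.2.4 Controlling the covariance

**Lemma 5.6 (Position).** *Under Assumption 5.1, there are polynomial $\Lambda,R$ such that $\bar F=F+\Lambda(|\cdot|-R)_+$ satisfies $|\log Z(\bar F)-\log Z|\le\epsilon/10$. With $\tilde O(d^{7/2})$ queries, w.h.p. one finds $\mu,A$ of polynomial size such that $H(x)=\bar F(\mu+Ax)$ is in position and $\mathbb E_{\pi_H}XX^\top\preceq2K^2I$, where $1\le K=\tilde O(1)$.*

A covariance bound for $\pi_H$ does not immediately transfer to the other measures on the path. We therefore add a wall whenever one of them spreads too far in some direction. Such a wall removes a constant fraction of that measure and almost none of $\pi_H$. Inequality (3) limits how often this can happen.

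**Lemma 5.7 (Confinement).** *Given $H$ from Lemma 5.6, with $\tilde O(d^{7/2})$ queries one finds w.h.p. a sum of walls $\Phi$ such that $\mathbb E_{\pi_H}\Phi\le\epsilon/10$ and $\|\mathbb E_{\pi_{U_i}}XX^\top\|=\tilde O(1)$ for all $i<M$.*

### 5.3 General log-concave posteriors

**Theorem 5.8 (Main result).** *Under Assumption 5.1, Algorithm 1 has accuracy $\epsilon$ and costs*
$$\tilde O\big(d^2/\epsilon^2+d^{7/2}\big)$$
*bits per client.*

**Communication complexity.** The second term is the cost of Steps 1 and 2, and depends on $\epsilon$ only through logarithms. It equals the rounding cost in the centralized bound $\tilde O(d^3/\epsilon^2+d^{7/2})$. Up to logarithms, Theorem 5.8 is never worse than that bound, and it saves a full factor $d$ when $\epsilon\le d^{-3/4}$.

### 5.4 Well-conditioned posteriors

When $\kappa$ is small, no smoothing is needed. The next bound is a routine combination of Gaussian cooling and Metropolis mixing (compare Ge et al., 2020; Andrieu et al., 2024). We include it to show that Theorem 6.1 is tight.

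**Theorem 5.9.** *Under Assumption 5.2, accuracy $\epsilon$ is attainable with $\tilde O(\kappa d^2/\epsilon^2)$ bits per client.*

## 6 Communication lower bounds

Both results hold for arbitrary randomized interactive protocols. Assume that $d$ exceeds an absolute constant and that $e^{-cd}\le\epsilon\le1/2$.

**Theorem 6.1 (Two smooth clients).** *Let $N\ge2$. Every protocol with accuracy $\epsilon$ under Assumption 5.2, with $m=2/3$, $L=4/3$ and $B=2$, has cost per client at least*
$$\frac{c\,d^2}{\epsilon^2\log^{14}(d/\epsilon)}.$$

**Theorem 6.2 (Many clients).** *Let $2\le N\le2^d$. Suppose that client $c$ holds a convex body $K_c$ lying between the centered balls of radii $1/2$ and $\sqrt d$. Every protocol that estimates $\mathrm{vol}(\bigcap_cK_c)$ with accuracy $\epsilon$ has total cost at least*
$$\frac{c\,Nd^2}{\epsilon^2\log^2(d/\epsilon)}.$$
*The same bound holds for the evidence under Assumption 5.1 with $B=(d/\epsilon)^{O(1)}$.*

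Theorems 5.9 and 6.1 give $\tilde\Theta(d^2/\epsilon^2)$ bits per client for every fixed $\kappa\ge2$. Theorems 5.8 and 6.2 give $\tilde\Theta(Nd^2/\epsilon^2)$ bits in total for general log-concave posteriors when $\epsilon\le d^{-3/4}$.

## 7 Conclusion

At high accuracy, the evidence of a log-concave posterior costs $\tilde\Theta(d^2/\epsilon^2)$ bits per client, whether the posterior is well conditioned or has hard constraints. Local smoothing is what removes the dependence on conditioning. Two questions remain open: whether the $d^{7/2}$ preprocessing term can be removed, and how few rounds suffice at the optimal number of bits.

---

# Supplementary Material

**Roadmap.** Section A collects the cited results and implementation details. Section B derives the upper bounds from the supporting lemmas, and Section C proves the lower bounds. Section D bounds the smoothing loss, the mixing time and the overlap. Section E analyzes the estimators. Section F constructs the initial position.

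## A Preliminaries

### A.1 Known results

Let $U$ be convex with $Z(U)<\infty$, and let $X\sim\pi_U$.

**(F1) Prékopa's theorem.** If $G(x,s)$ is jointly convex, then $s\mapsto\log\int e^{-G(x,s)}dx$ is concave. Applied to $\beta U(x/\beta)$, this shows that $\beta^dZ(\beta U)$ is log-concave. By (1), $Q(\pi_{\beta U}\|\pi_{\beta'U})\le4/3$ whenever $|\beta'/\beta-1|\le1/(2\sqrt d)$.

**(F2) Energy bounds.** We have $\mathbb E\,U(X)\le\min U+d$ and $\mathbb E\,e^{(U(X)-\min U)/2}\le2^d$. Both follow by dilating about a minimizer.

**(F3) Borell's lemma.** If $Y$ is a seminorm of $X-x_0$, then $\mathbb E\exp(Y/(C_1\sqrt{\mathbb EY^2}))\le2$. In particular, $\mathbb EY^4\le C(\mathbb EY^2)^2$. By Cauchy–Schwarz, $\mathbb E_\nu Y^2\le C\sqrt{Q(\nu\|\pi_U)}\,\mathbb EY^2$ for every $\nu$.

**(F4) Isoperimetry** (Klartag, 2023). Suppose that $\mathrm{Cov}(X)\preceq VI$. For every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$,
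$$\pi_U(S_3)\ge\frac{c\,\mathrm{dist}(S_1,S_2)}{\sqrt{V\log d}}\min\{\pi_U(S_1),\pi_U(S_2)\}.$$

**(F5) Gaussian comparison** (Bizeul & Klartag, 2025). Suppose that $X$ is isotropic. For the gauge $\|\cdot\|_D$ of any convex body $D$ with the origin in its interior, $\mathbb E\|\xi\|_D\le C\log^C(2d)\,\mathbb E\|X\|_D$. The body need not be symmetric.

**(F6) Conductance** (Lovász & Simonovits, 1993). Let $P$ be lazy and reversible for an atomless $\pi$. Suppose that $\int_SP(x,S^c)d\pi\ge\varphi(\pi(S)-s)$ whenever $s<\pi(S)\le1/2$. If $\nu\le2\pi$, then $\mathrm{TV}(\nu P^T,\pi)\le s+e^{-T\varphi^2/2}$.

**(F7) Gap-Hamming distance** (Chakrabarti & Regev, 2012). Two parties holding $a,a'\in\{\pm1\}^n$ need $\Omega(n)$ bits to distinguish $\langle a,a'\rangle\ge\sqrt n$ from $\langle a,a'\rangle\le-\sqrt n$ with probability $2/3$.

**(F8) Distinct elements** (Woodruff & Zhang, 2014). In the message-passing model, $N$ parties holding subsets of $[n]$ need $\Omega(N\min\{n,\alpha^{-2}\})$ bits to estimate the size of the union with relative error $\alpha$ and probability $2/3$.

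### A.2 Finite precision

Clients round their answers to multiples of $\delta/N$. This changes each Metropolis transition by $O(\delta)$ in total variation, and each importance weight by a factor $e^{\pm O(\delta)}$. There are only polynomially many of each, so we analyze exact answers. All query arguments have polynomial size w.h.p., so an answer takes $O(\ell^2)$ bits. The protocol aborts if it exceeds its stated budget.

### A.3 Constraints and quadratic growth

Let the convex bodies $K_c$ contain the centered ball of radius $r$, and put $\mathcal K=\bigcap_cK_c$. Set $f_c=\Lambda\,\mathrm{dist}(\cdot,K_c)$. Then $F=0$ on $\mathcal K$ and $F\ge\Lambda r(\|\cdot\|_{\mathcal K}-1)_+$. For $\Lambda r>d$, integration over level sets gives
$$1\le\frac{Z(F)}{\mathrm{vol}(\mathcal K)}\le\mathbb E\Big(1+\frac E{\Lambda r}\Big)^d\le\Big(1-\frac d{\Lambda r}\Big)^{-1}.\tag{5}$$
Thus $\Lambda=Cd/(r\epsilon)$ reduces volume estimation to evidence estimation.

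Suppose next that the Lipschitz condition in Assumption 5.1 is replaced by $|f_c(x)|\le B(1+|x|^2)$. For $R\ge1$, each $f_c$ is $CBR$-Lipschitz on the ball of radius $R$. The client replaces it by a convex Lipschitz extension from that ball. If $R\ge4NB^2$, convexity along rays shows that the new sum is at least $|x|/(2B)-NB$ everywhere. For a large polynomial $R$, both integrals have negligible relative mass outside the ball.

## B Upper bounds

### B.1 The annealing path

We use two lemmas about estimators, whose proofs are deferred to Section E.

**Lemma B.1 (Product estimator).** *Let $U_0$ be public and $M$ polynomial. Suppose that $Q(\pi_{U_{i+1}}\|\pi_{U_i})\le C$ for $i<M$, and $Q(\pi_{U_i}\|\pi_{U_{i+1}})\le C$ for $i<M-1$. Suppose also that $\pi_{U_i}$ has a mixing kernel costing $t_i\ge1$ queries for each $i<M$.*

1. *A sample from $\pi_{U_i}$, $i<M$, with total variation error $O(M\sqrt\delta)$ costs $\sum_{j\le i}t_j$ queries.*
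2. *If $n_i$ are polynomial integers with $\sum_i1/n_i\le c\epsilon^2$, then $O(\sum_i(n_i+M-i)t_i)$ queries estimate $\log Z(U_M)$ within $\epsilon/2$ with probability $0.9$. Each partial sum estimates the corresponding $\log Z(U_j)$ with the same guarantee, and uses only the kernels with index below $j$.*

**Lemma B.2 (Moment estimator).** *Let $\nu$ be log-concave and $1\le1/\gamma=\tilde O(1)$. Take $\tilde O(d)$ successive states of a stationary mixing kernel for $\nu$. W.h.p., their empirical second-moment matrix of $(1,X)$ lies between $1-\gamma$ and $1+\gamma$ times the true one.*

Fix $H$ from Lemma 5.6, and set $K'=2C_1K$ in the definition of a wall. By (F3), $\mathbb E_{\pi_H}\phi_u\le2\omega$. Call a sum of walls $\Phi$ *admissible* if it includes the $d$ coordinate walls and $\mathbb E_{\pi_H}\Phi\le\epsilon/10$. In that case $\Phi(0)=\min\Phi\le1$, and Jensen's inequality gives
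$$e^{-\epsilon/10}Z(H)\le Z(H+\Phi)\le Z(H).\tag{6}$$
We choose $\omega$ inverse polynomial and small enough that the $\tilde O(d^{3/2})$ walls used below form an admissible sum.

Put $\sigma_0=1/4$. The schedule has $M=\tilde O(\sqrt d)$. For each $\sigma\ge\sigma_*$, it has $\tilde O(\sqrt{\sigma d})$ indices with $\sigma_i\le\sigma$.

**Lemma B.3 (Path).** *For every admissible $\Phi$, the path (2) satisfies the overlap conditions of Lemma B.1. If $i<M$ and $\|\mathbb E_{\pi_{U_i}}XX^\top\|=\tilde O(1)$, then $\pi_{U_i}$ has a mixing kernel costing $t_i=\tilde O(d/\sigma_i)$ queries.*

*Proof.* The overlaps within the two phases are bounded by (F1) and Lemma 5.5.

For the first step, put $D=U_1-U_0=\beta_1H_{1/4}$. Then $|D(x)|\le\beta_1P(1+\|x\|_\infty)$ for a polynomial $P$. Under $\pi_{U_0}$, (F2) gives $\mathbb E\beta_1\Phi\le d+1$. Since $\Phi$ includes the coordinate walls,
$$\mathbb E\,e^{\|X\|_\infty/K'}\le\frac{2(d+1)}{\omega\beta_1}.$$
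For a small enough inverse polynomial $\beta_1$, Jensen's inequality gives
$$\mathbb E\,e^{2|D|}\le e^{2\beta_1P}\Big(\frac{2(d+1)}{\omega\beta_1}\Big)^{2\beta_1PK'}\le2.$$
Both overlaps between $\pi_{U_0}$ and $\pi_{U_1}$ are therefore at most $4$.

For the last step, (3) gives $U_{M-1}\le U_M+3/2$. Also, $Z(U_M)=(1-\sigma_*)^dZ(H+\Phi)\ge\frac34Z(U_{M-1})$. Hence $\pi_{U_M}\le6\pi_{U_{M-1}}$.

We now construct the kernels. For $i=0$, use independent sampling. For $i\ge1$, inequality (4) gives
$$\mathbb E\,U_i(x+r\xi)-U_i(x)\le2(r/\sigma_i)^2(U_i-\beta_iH)(x).$$
In the first phase, $\min U_i\le U_i(0)\le\beta_i\min H+6d+1$. Thus $U_i-\beta_iH\le U_i-\min U_i+6d+1$, and (F2) bounds its tail. In the second phase, (3) and (6) give
$$\mathbb E_{\pi_{U_i}}e^{U_i-H}=\frac{Z(H)}{Z(U_i)}\le2e^{8\sigma_id}.$$
In both phases, $U_i-\beta_iH=O(\sigma_id+\ell^2)$ outside a set of measure $\delta^2$. Since $\sigma_id\ge1/4$, Lemma 5.4 applies with $r^{-2}=\tilde O(d/\sigma_i)$. ∎

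There are $O(\log d)$ dyadic ranges of $\sigma$. We can therefore meet the condition $\sum_i1/n_i\le c\epsilon^2$ with $n_i=\tilde O(\sqrt{\sigma_id}/\epsilon^2)$. Moreover, $M-i=\tilde O(\sqrt{\sigma_id})$. When the second moments are $\tilde O(1)$, the product estimator costs
$$\sum_{\text{dyadic }\sigma}\tilde O\Big(\sqrt{\sigma d}\cdot\frac{\sqrt{\sigma d}}{\epsilon^2}\cdot\frac d\sigma\Big)=\tilde O\Big(\frac{d^2}{\epsilon^2}\Big).\tag{7}$$

### B.2 Confinement

*Proof of Lemma 5.7.* Choose $V=\tilde O(1)$ with $\beta_1\omega\cosh(\sqrt V/(2K'))\ge1$. Start with $\Phi$ equal to the sum of the coordinate walls, and with records $s_i=+\infty$. A *sweep* uses fresh randomness and visits $i=0,\dots,M-1$ in order. At index $i$ it does the following.

1. Compute an estimate $z_i$ of $\log Z(U_i)$ with error at most $1$. For this, advance $O(\ell)$ independent copies of the constant-accuracy product estimator to index $i$, and take the median.
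2. If $z_i\ge s_i-3$, continue to the next index.
3. Otherwise *test* index $i$. From a fresh starting sample, estimate $\mathbb E_{\pi_{U_i}}XX^\top$ within a factor of two, using Lemma B.2. If the estimate has norm at most $V$, set $s_i=z_i$ and continue. If not, add $\phi_u$ to $\Phi$ for a top eigenvector $u$, reset $s_i=+\infty$, and begin a new sweep.

The procedure stops when a sweep passes all indices.

*Correctness.* Suppose that the estimates so far are accurate and that a sweep passes index $i$. We claim that
$$\|\mathbb E_{\pi_{U_i}}XX^\top\|\le2e^5V.\tag{8}$$
This is clear after a test. If there was no test, then $\log Z(U_i)$ has fallen by at most $5$ since the last successful test at $i$. Adding walls only increases $U_i$. The current density is therefore at most $e^5$ times the tested one, which proves (8).

To see that the estimates are accurate, condition on the history before a sweep, which fixes $\Phi$. Let $i^*$ be the first index violating (8), or $M-1$ if there is none. By the overlap bound and (F3), the second moments are $O(V)$ for all $1\le i\le i^*$. Lemma B.3 supplies valid kernels up to and including $i^*$. Hence all estimates up to that index are accurate w.h.p., and the sweep cannot pass an index that violates (8).

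*Number of tests.* We show that $\log Z(U_i)$ falls by at least a constant between consecutive tests at $i$. If the earlier test succeeded, Step 2 forces a fall of at least $1$. If it added $\phi_u$, then $\mathbb E\langle u,X\rangle^2\ge V/2$. By (F3) and the Paley–Zygmund inequality, $|\langle u,X\rangle|\ge\sqrt V/2$ with probability at least $c$. The new wall raises $U_i$ by at least $1$ on this event, so $Z(U_i)$ falls by a constant factor.

In the second phase, every admissible $\Phi$ satisfies $\frac12e^{-8\sigma_id}Z(H)\le Z(U_i)\le Z(H)$. Thus index $i$ is tested $O(\sigma_id)$ times. In the first phase,
$$\beta_1\sum_{j=1}^d\phi_{e_j}\ \le\ U_i-\beta_i\min H\ \le\ H_{1/4}+\Phi-\min H,$$
and $U_0$ lies between the same bounds. The left function has $Z\le e^{\tilde O(d)}$. The right one has $Z\ge e^{-\tilde O(d)}$, by (3), (6) and the Lipschitz bound on $H$. So every index is tested $\tilde O(\sigma_id)$ times. In total there are $\tilde O(d^{3/2})$ walls and sweeps, and $\Phi$ remains admissible.

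*Cost.* By (7), Step 1 costs $\tilde O(d^2)$ queries per sweep. A test at $i$ costs $\tilde O(d^2/\sigma_i)$ queries, including its starting sample. The total is
$$\tilde O(d^{3/2}\cdot d^2)+\sum_{i<M}\tilde O(\sigma_id\cdot d^2/\sigma_i)=\tilde O(d^{7/2}).\qquad∎$$

### B.3 General log-concave posteriors

*Proof of Theorem 5.8.* Lemmas 5.6 and 5.7 succeed w.h.p. and use $\tilde O(d^{7/2})$ queries. By Lemmas B.1 and B.3 and by (7), a further $\tilde O(d^2/\epsilon^2)$ queries estimate $\log Z(U_M)$ within $\epsilon/2$ with probability $0.9$. We have
$$Z(U_M)=(1-\sigma_*)^dZ(H+\Phi),\qquad Z(\bar F)=|\det A|\,Z(H).$$
By (6) and Lemma 5.6, the output has logarithmic error at most $\epsilon/2+\epsilon/5<\epsilon$. Each query costs $\tilde O(1)$ bits per client. ∎

### B.4 Well-conditioned posteriors

*Proof of Theorem 5.9.* Gradient descent with rounded gradients finds a point with $|\nabla F|^2\le m$, using $\tilde O(\kappa d)$ bits per client. Translate this point to the origin, and let $W_\lambda=F+\lambda|x|^2/2$.

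For $\lambda\ge-m/2$, integration by parts under $\pi_{W_\lambda}$ gives
$$d=\mathbb E\langle\nabla W_\lambda(X),X\rangle\ge(m+\lambda)\mathbb E|X|^2-\sqrt{m\,\mathbb E|X|^2}.$$
Hence $\mathbb E|X|^2\le4d/(m+\lambda)$. The Poincaré inequality for strongly log-concave measures then gives
$$\partial_\lambda^2\log Z(W_\lambda)=\mathrm{Var}(|X|^2/2)\le\frac{4d}{(m+\lambda)^2}.$$

Start at $\lambda=8dL$, and multiply $m+\lambda$ by $1-1/(4\sqrt d)$ until $\lambda=0$, shortening the last step. This takes $M=\tilde O(\sqrt d)$ steps. By (1), all overlaps are bounded in both directions.

Precede the path by the public potential $U_0=4dL|x|^2$. Since $|F-F(0)|\le1/2+L|x|^2$, we have $\mathbb E_{\pi_{U_0}}e^{2|F-F(0)|}\le C$. The first overlaps are therefore bounded too.

Lemma 5.4 applies with $V=1/(m+\lambda)$ and $r^2=1/(d(L+\lambda))$, so $t_i=\tilde O(\kappa d)$. Lemma B.1 with $n_i=O(M/\epsilon^2)$ completes the proof. ∎

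## C Lower bounds

Both proofs split the coordinates into $q=\lfloor d/b\rfloor$ blocks $x^{(1)},\dots,x^{(q)}\in\mathbb R^b$ and a remainder. We will have $b=O(\log(d/\epsilon))$, so $b\le d$ in the stated range.

### C.1 Two smooth clients

*Proof of Theorem 6.1.* Choose a smooth even $\theta:\mathbb R\to[0,1]$ that vanishes on $[-\frac1{2b},\frac1{2b}]$ and equals $1$ outside $[-\frac1b,\frac1b]$, with $|\theta'|\le Cb$ and $|\theta''|\le Cb^2$. Let $w(y)=\prod_{j\le b}\theta(y_j)$. Then $\|\nabla^2w\|\le Cb^3$. By a union bound, $w(\xi)=1$ with probability at least $1/5$.

Index $a\in\{\pm1\}^n$ by the $n=2^b$ orthants of $\mathbb R^b$, and set
$$g_a(y)=\alpha\,a_{\mathrm{sign}(y)}\,w(y),\qquad\alpha=c/b^3.$$
The function $g_a$ is smooth, because $w$ vanishes near the coordinate hyperplanes. For small $c$ we have $\|\nabla^2g_a\|\le1/6$. Given inputs $a$ and $a'$, let
$$f_1(x)=\frac{|x|^2}4+\sum_{j\le q}g_a(x^{(j)}),\qquad f_2(x)=\frac{|x|^2}4+\sum_{j\le q}g_{a'}(x^{(j)}).$$
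Any other clients hold zero. Each of the two Hessians lies between $I/3$ and $2I/3$, so Assumption 5.2 holds.

Form $a$ and $a'$ by appending to each string of a gap-Hamming instance of length $n/2$ its own negation. Both vectors then sum to zero, and $\rho=\langle a,a'\rangle/n$ satisfies $|\rho|\ge\sqrt{2/n}$. The pairs $(+,+)$ and $(-,-)$ each occupy a fraction $(1+\rho)/4$ of the orthants. Since $\mathrm{sign}(\xi)$ is uniform and independent of $w(\xi)$,
$$\log Z=\frac d2\log(2\pi)+q\log\Big(1+\frac{1+\rho}2\,v\Big),\qquad v=\mathbb E\cosh(2\alpha w(\xi))-1.$$
Here $2\alpha^2/5\le v\le1$. The values of $\log Z$ for the two signs of $\rho$ are thus separated by at least $cd/(b^7\,2^{b/2})$.

Take the largest $b$ for which this separation exceeds $2\epsilon$. Then $n\ge cd^2/(\epsilon^2\log^{14}(d/\epsilon))$, and a protocol of accuracy $\epsilon$ determines the sign of $\rho$. One player simulates client 1, and the other simulates all remaining parties. By (F7), the channel of client 1 carries $\Omega(n)$ bits. ∎

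### C.2 Many clients

*Proof of Theorem 6.2.* Let $b=\lceil C\log(d/\epsilon)\rceil$, $\alpha=C'\epsilon/q$ and $n=\lceil\alpha^{-2}\rceil$. Suppose that client $c$ holds $S_c\subseteq[n]$, and let $t=|\bigcup_cS_c|$. We may assume that $t\ge1$. With $O(\log n)$ bits per client, the parties obtain $\hat t\in[t,2t]$ with probability $0.99$ (Bar-Yossef et al., 2002).

*Caps.* Let $\mathcal B$ be the unit ball of $\mathbb R^b$, and let $u$ be a uniform unit vector. Put $p(y)=\mathbb P(\langle u,y\rangle>1/2)$. Let $p$ be the mean of $p(y)$ over $\mathcal B$, which is the relative volume of one cap. The standard cap bound gives $p\le e^{-b/8}$.

We claim that $p(y)\le5p$ on $\mathcal B$. Let $h$ be the density of one coordinate of $u$, so that $p(y)\le\int_{1/2}^1h$. The corresponding density for the ball is proportional to $(1-s^2)h(s)$, and is therefore at least $(1-s^2)h(s)$. Since $h$ is nonincreasing on $[1/2,1]$,
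$$p\ge\frac7{16}\int_{1/2}^{3/4}h\ge\frac7{32}\int_{1/2}^1h,$$
which proves the claim.

*The bodies.* With public coins, assign $k=\lceil1/(p\hat t)\rceil$ independent uniform directions to each element of $[n]$. Our choice of $b$ ensures that $p\le1/10$ and $1\le kp\hat t\le2$. For $S\subseteq[n]$, let $D_S$ consist of the points $y\in\mathcal B$ with $\langle u,y\rangle\le1/2$ for every direction $u$ assigned to $S$. Client $c$ takes
$$K_c=(D_{S_c})^q\times[-1,1]^{d-qb}.$$
This body lies between the required balls. The intersection of the bodies has the same form, with $S=\bigcup_cS_c$.

*Volume determines the count.* The expectation of $\mathrm{vol}(D_S)/\mathrm{vol}(\mathcal B)$ is
$$v(t)=\mathbb E_{y\in\mathcal B}(1-p(y))^{kt}.$$
For real $s\in[0,\hat t]$, we have $(1-p(y))^{ks}\ge(1-5p)^{2/p}\ge e^{-20}$. Therefore
$$v(s)\ge e^{-20},\qquad-(\log v)'(s)\ge kp\,e^{-20}\ge e^{-20}/\hat t.$$
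Changing one direction changes the relative volume by at most $p$. By the Efron–Stein inequality, its variance is at most $ktp^2/2\le p$. With probability $0.99$, its logarithm is thus within $O(\sqrt p)\le\epsilon/q$ of $\log v(t)$.

A volume estimate of accuracy $\epsilon$ now gives $\log v(t)$ within $2\epsilon/q$. Inverting $v$ gives $t$ with relative error at most $\alpha$, and the overall success probability exceeds $2/3$.

By (F8), the combined protocol uses $\Omega(N/\alpha^2)$ bits. Computing $\hat t$ and removing the public coins (Newman, 1991) account for $O(N\log(Nn))$ bits. This is of lower order, because $N\le2^d$ and $d$ is large. The volume bound follows. The statement for Assumption 5.1 follows from (5), after changing $\epsilon$ by a constant factor. ∎

## D Bounding smoothing loss, mixing, and overlap

Define $g_x(t)=\mathbb E H(x+\sqrt t\,\xi)-H(x)$, which is nonnegative by Jensen's inequality. Then
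$$G_\sigma(x):=H_\sigma(x)-H(x)=\int_0^\infty g_x(t)\,w_\sigma(t)\,dt,\qquad w_\sigma(t)=\sigma^{-2}e^{-t/\sigma^2}.\tag{9}$$

### D.1 Smoothing loss

*Proof of Lemma 5.3.* Equation (9) gives $H\le H_\sigma$. By convexity and the position condition,
$$H_\sigma((1-\sigma)x)\le(1-\sigma)H(x)+\sigma\,\mathbb EH(\zeta)\le H(x)+6\sigma d.$$
Also, $\Phi((1-\sigma)x)\le\Phi(x)$. A change of variables and the bound $(1-\sigma)^d\ge e^{-2\sigma d}$ prove (3).

Next, since $g_x\ge0$,
$$\mathbb E H_\sigma(x+r\xi)-H(x)=\int_0^\infty g_x(t+r^2)w_\sigma(t)\,dt\le e^{r^2/\sigma^2}G_\sigma(x).$$
Likewise, $\mathbb E\Phi(x+r\xi)=e^{r^2/(2K'^2)}\Phi(x)\le e^{r^2/\sigma^2}\Phi(x)$. Adding these bounds and using $e^s-1\le2s$ on $[0,1]$ proves (4). ∎

### D.2 Mixing

*Proof of Lemma 5.4.* Write $\pi=\pi_U$ and $b(x)=\mathbb E\,U(x+r\xi)-U(x)$. For almost every $x$, the remainder
$$D(x,\xi)=U(x+r\xi)-U(x)-r\langle\nabla U(x),\xi\rangle$$
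is defined, is nonnegative, and has mean $b(x)$. Translation invariance of Lebesgue measure gives
$$\mathbb E_{x\sim\pi}\,\mathbb E_\xi\exp\big(-r\langle\nabla U(x),\xi\rangle-D(x,\xi)\big)=1.$$
If $b(x)\le1$, the events $-\langle\nabla U(x),\xi\rangle\ge|\nabla U(x)|$ and $D\le20$ hold together with probability at least $1/10$. Hence $\mathbb E_\pi[\mathbf 1_{b\le1}e^{r|\nabla U|}]\le10e^{20}$.

Call $x$ *good* if $b(x)\le1$ and $r|\nabla U(x)|\le23+2\log(1/\delta)$. By Markov's inequality, the remaining points have measure at most $2\delta^2$.

Use proposals $x+\tau\xi$ with $\tau=r/(8(24+2\log(1/\delta)))$, and let $P$ be the Metropolis kernel. By convexity, the rejection probability at a good point is at most
$$\mathbb E\big(U(x+\tau\xi)-U(x)\big)_+\le\tau|\nabla U(x)|+(\tau/r)\,b(x)\le1/8.$$
Two good points within distance $\tau/2$ therefore have transition laws within total variation distance $1/2$.

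Let $\pi(S)\le1/2$. Let $S_1$ be the set of good points of $S$ with $P(x,S^c)<1/4$. Let $S_2$ be the set of good points of $S^c$ with $P(x,S)<1/4$, and let $S_3$ be the rest. Then $\mathrm{dist}(S_1,S_2)\ge\tau/2$. With $a=c\tau/\sqrt{V\log d}\le1$, (F4) gives $\pi(S_3)\ge a(\pi(S)-\pi(S_3))$, so $\pi(S_3)\ge a\pi(S)/2$. By reversibility,
$$\int_SP(x,S^c)\,d\pi\ge\frac18\big(\pi(S_3)-2\delta^2\big)\ge\frac a{16}\Big(\pi(S)-\frac{4\delta^2}a\Big).$$

Since $1/a$ is polynomial, (F6) shows that $O(a^{-2}\log(1/\delta))=\tilde O(V/r^2)$ lazy steps bring any $\nu\le2\pi$ within $\delta/4$ of $\pi$. Applying this to $\nu=(1+(g-\mathbb E_\pi g)/2)\pi$ gives the required covariance bound. ∎

### D.3 Overlap

*Proof of Lemma 5.5.* Put $\sigma''=2\sigma-\sigma'$ and $\eta=|\sigma'/\sigma-1|$. For $s\in[\sigma/2,2\sigma]$ and $t\le C\ell\sigma^2$, differentiation gives
$$|\partial_s\log w_s(t)|\le C'\ell/\sigma,\qquad|\partial_s^2w_s(t)|\le C'\ell^2w_s(t)/\sigma^2.$$
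Since $\eta\ell$ is small, Taylor's formula shows that on this range
$$w_{\sigma'}+w_{\sigma''}-2w_\sigma\le\theta\,w_{\sigma''},\qquad\theta=O(\ell^2\eta^2).$$
For a small enough constant $c$ in the lemma, $\theta\le1/(16\sigma d)$.

We also have $g_x(t)\le\mathrm{Lip}(H)\sqrt{td}$. For large $C$, the range $t>C\ell\sigma^2$ therefore contributes at most $1$ to $G_{\sigma'}+G_{\sigma''}$, uniformly in $x$. By (9), $2G_\sigma-G_{\sigma'}\ge(1-\theta)G_{\sigma''}-1$. Equivalently,
$$2H_\sigma-H_{\sigma'}\ge(1-\theta)H_{\sigma''}+\theta H-1.$$

Write $Z_s=Z(H_s+\Phi)$. Hölder's inequality and (3) give
$$Z(2H_\sigma-H_{\sigma'}+\Phi)\le e\,Z_{\sigma''}^{1-\theta}Z_0^\theta\le e^{1+16\theta\sigma d}Z_{\sigma''}\le e^2Z_{\sigma''}.$$
Finally, $H_s(x)+\Phi(x)$ is jointly convex in $(x,s)$. By (F1), $Z_{\sigma'}Z_{\sigma''}\le Z_\sigma^2$. Substituting into (1) proves the lemma. ∎

## E Estimators

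### E.1 The product estimator

*Proof of Lemma B.1.* Suppose that $Q(\nu\|\nu')\le C$ and that $P$ is a mixing kernel for $\nu'$. Let $\rho=d\nu/d\nu'$. For $0\le h\le1$, truncating $\rho$ at level $T$ gives
$$|\mathbb E_{\nu P}h-\mathbb E_{\nu'}h|=|\mathrm{Cov}(\rho(X),h(X'))|\le T\delta+C/T.$$
Taking $T=\delta^{-1/2}$ yields
$$\mathrm{TV}(\nu P,\nu')=O(\sqrt\delta).\tag{10}$$
Now start from $\pi_{U_0}$ and apply the kernels in order. Total variation errors add, which proves part 1.

For part 2, generate an independent starting sample for each $i<M$, and then take $n_i$ steps of the $i$th kernel. This has the stated cost. Up to negligible total variation error, the resulting chains are stationary and mutually independent.

The normalized weight $W_i=e^{U_i-U_{i+1}}Z(U_i)/Z(U_{i+1})$ has mean $1$ and second moment at most $C$. For the analysis, truncate it at a large polynomial $T$. W.h.p. this changes no observed value. The mean changes by at most $C/T$, and distinct observations have covariance at most $T^2\delta$.

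The relative errors $e_i$ of the truncated averages are thus independent, with $|\mathbb Ee_i|\le C/T$ and $\mathbb Ee_i^2\le2C/n_i$. By the inequalities of Markov and Chebyshev, with probability at least $0.95$,
$$\sum_ie_i^2\le\epsilon^2/16,\qquad\Big|\sum_ie_i\Big|\le\epsilon/4.$$
Since $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, the total logarithmic error is at most $\epsilon/2$. The same argument applies to each partial sum. ∎

### E.2 The moment estimator

*Proof of Lemma B.2.* The claim is affine invariant, so take $X$ isotropic and put $Y=(1,X)$. By (F3), $|Y|^2\le D:=Cd\ell^2$ w.h.p. Discarding the complementary event changes $\mathbb EYY^\top=I$ by an arbitrarily small inverse polynomial. Set
$$S=\frac1n\sum_{j=1}^nY_jY_j^\top\mathbf 1_{|Y_j|^2\le D}-I,\qquad p=\lceil C\ell\rceil.$$

For independent samples, the matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P(\|S\|>\gamma/e)\le2(d+1)e^{-cn\gamma^2/D}.$$
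Since $\|S\|\le D$ always, a choice $n=\tilde O(d)$ gives $\mathbb E\,\mathrm{tr}S^{2p}\le2(d+1)(\gamma/e)^{2p}$.

For the chain, expand the trace into products of at most $2p$ bounded functions of single states. By the Markov property and the definition of a mixing kernel, we can split off one time index at a time. Each split costs at most $\delta$ times the product of the sup norms. The expected trace therefore differs from its value under independence by at most
$$2p\,\delta\,\big((d+1)(D+1)\big)^{2p}=\delta\,e^{O(\ell^2)}.$$
This is at most $(\gamma/e)^{2p}$ when $C_0$ is large. Markov's inequality now gives $\mathbb P(\|S\|>\gamma)\le(2d+3)e^{-2p}$. ∎

## F Initial position

**Lemma F.1 (Position from moments).** *There is $K=\tilde O(1)$ with the following property. Let $G$ be convex with a polynomial Lipschitz constant, and let $\pi_G$ have mean $\bar x$ and covariance $\Sigma$ of polynomial norm. If $|\Sigma^{-1/2}(\mu-\bar x)|\le1/K$ and $AA^\top\preceq2\Sigma/K^2$, then*
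$$\mathbb E\,G(\mu+A\zeta)\le\min G+3d.$$

*Proof.* Change coordinates so that $\bar x=0$ and $\Sigma=I$. The Lipschitz constant remains polynomial. Let $D=\{G\le G(0)+d\}$. Convexity gives
$$\|x\|_D\le1+\frac{G(x)-\min G}{d}.$$
By (F2), $\mathbb E_{\pi_G}\|X\|_D\le2$. By (F5), $g:=\mathbb E\|\xi\|_D=\tilde O(1)$.

Every $v$ in the polar of $D$ satisfies $|v|/\sqrt{2\pi}=\mathbb E\langle v,\xi\rangle_+\le g$. The gauge is therefore $\sqrt{2\pi}\,g$-Lipschitz. Adding an independent Gaussian and applying Jensen's inequality also gives $\mathbb E\|A\xi\|_D\le2g/K$.

By Gaussian concentration and the exponential tail of $E$, w.h.p. $\|\mu+A\zeta\|_D\le Cg\ell/K$. Choose $K$ so that this is at most $1$. On that event, Jensen's inequality and (F2) give
$$G(\mu+A\zeta)\le G(0)+d\le\min G+2d.$$
By the Lipschitz bound and Cauchy–Schwarz, the complementary event adds at most $1$ to the expectation. ∎

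*Proof of Lemma 5.6.* Assumption 5.1 gives $|x|/B-B\le F(x)\le NB(1+|x|)$. For a large polynomial $R$, the mass of $\pi_F$ outside the ball of radius $R$ is thus at most $\epsilon/20$. This proves the first claim for every $\Lambda\ge0$.

Let $\gamma=c/K^2$, and let $\nu_0$ be uniform on that ball. Choose an inverse polynomial $b_0$ with $b_0NB(1+R)\le\gamma/10$, and then a polynomial $\Lambda\ge10d/(\gamma b_0R)$. The calculation in (5) shows that $\nu_0\le(1+\gamma)\pi_{b_0\bar F}$.

Let $b_j$ grow from $b_0$ to $1$ by factors $1+1/(2\sqrt d)$, shortening the last step, and put $\pi_j=\pi_{b_j\bar F}$. There are $\tilde O(\sqrt d)$ stages. By (F2), (F3) and the growth of $\bar F$, all these measures have polynomial means and covariances.

At stage $j$ we maintain three objects:

- a log-concave measure $\nu_j\le(1+\gamma)\pi_j$;
- a mixing kernel for $\nu_j$ that costs $\tilde O(d^2)$ queries;
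- a procedure that samples $\nu_j$ with total variation error $O(j\sqrt\delta)$, using $\tilde O(jd^2)$ queries.

These are available for the public measure $\nu_0$.

*Estimating the position.* With fresh randomness, apply Lemma B.2 to $\nu_j$. This gives an empirical mean $\mu$ and covariance $\hat\Sigma$ at a cost of $\tilde O(d^3)$ queries. We have $Q(\nu_j\|\pi_j)-1\le\gamma$. By Cauchy–Schwarz and (F3), in coordinates where $\pi_j$ is isotropic, the first two moments of $\nu_j$ and $\pi_j$ differ by $O(\sqrt\gamma)$ in every direction.

Consequently, $\mu$ and $A=\hat\Sigma^{1/2}/K$ satisfy the hypotheses of Lemma F.1 for $G=b_j\bar F$. In the coordinates given by $x\mapsto\mu+Ax$, we also have $\mathbb E_{\pi_j}XX^\top\preceq2K^2I$. If $b_j=1$, we output $\mu$ and $A$.

*Advancing one stage.* Otherwise, work in these coordinates and put $H'=b_{j+1}\bar F$. Since $b_{j+1}\le2b_j$, Lemma F.1 shows that $H'$ is in position. Let
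$$\sigma=\frac\gamma{16d},\qquad\nu_{j+1}=\pi_{H'_\sigma}.$$
By (3), $\nu_{j+1}\le e^{\gamma/2}\pi_{j+1}\le(1+\gamma)\pi_{j+1}$. By (F1) and (F3), its covariance has norm $O(K^2)$. Moreover, $\mathbb E_{\nu_{j+1}}e^{H'_\sigma-H'}\le2$. Inequality (4) and Lemma 5.4 therefore give a mixing kernel of cost $\tilde O(\sigma^{-2})=\tilde O(d^2)$.

It remains to extend the sampling procedure. Let $T(x)=(1-\sigma)x$. By (3), the image measure satisfies $T_\#\pi_{j+1}\le2\nu_{j+1}$. Hence
$$Q(T_\#\nu_j\|\nu_{j+1})\le2Q(\nu_j\|\pi_{j+1})\le8Q(\pi_j\|\pi_{j+1})\le11.$$
To sample $\nu_{j+1}$, we sample $\nu_j$, apply $T$, and apply the new kernel once. By (10), this adds $O(\sqrt\delta)$ to the error.

Each stage succeeds w.h.p., conditionally on the earlier stages. The total cost is $\tilde O(\sqrt d\cdot d^3)=\tilde O(d^{7/2})$ queries. ∎
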